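# Optimal Depth for Executing Causal Structure Learning with Linear-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-attention transformer with fixed weights can reproduce the updates of a continuous causal-discovery solver exactly. We ask how many layers this takes. For graphs with up to $P$ variables, Roy and Karmakar use about $2\log_2P$ layers per update and prove that about $2\log_6P$ are needed. We close this gap to one layer at polynomial width, and close it completely for infinitely many sizes. Without enlarging their width or head count, we reduce the depth to $2\log_3P+O(1)$. We prove that this depth is optimal, up to an additive constant, for networks of width below $P(P-3)/2$ whose layers respect relabeling of the variables. The bounds extend to trajectories. For any fixed number $L$ of updates, the optimal depth of such symmetric networks is $(L+1)\log_3P+O(1)$ from linear width up to that threshold. It drops to $(L+1)\log_6P+O(1)$ at a constant multiple of the threshold.

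## 1 Introduction

How many layers does a transformer need to run a causal-discovery solver? Roy and Karmakar (2026) made this question precise for Poly-prox, a proximal-gradient method with a polynomial acyclicity penalty. Let $P$ bound the number of variables and put $N=2^{\lceil\log_2P\rceil}$. Their main theorem gives a block of $2\log_2N+8$ layers that performs one update exactly. They also show that every exact block, however wide, has at least

$$D_0=\big\lceil\log_6\big(2N(4N-1)\big)\big\rceil$$

layers. The two bounds differ by a factor tending to $\log_26\approx2.58$.

The lower bound counts polynomial degree, which attention can triple and a bilinear feedforward sublayer can double. The feedforward sublayer sees only one token, however. When that token holds one row of each matrix, it is unclear whether the doubling can help with matrix powers.

We show that the answer depends on width. Wide networks come within one layer of $D_0$. Narrower networks that treat the variables symmetrically, as the block of Roy and Karmakar does, can use the factor three in full and can do no better. We call such symmetric networks *equivariant*. Table 1 collects the bounds.

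| Result | Width | One update | $L$ updates |
|---|---|---|---|
| Construction of Roy and Karmakar | $13P+18$ | $2\log_2N+8$ | $L(2\log_2N+8)$ |
| Construction, Theorem 4.1 | $13P+13$ | $2\lceil\log_3N\rceil+5$ | $(L+1)(\lceil\log_3N\rceil+3)-1$ |
| Equivariant lower bound, Theorem 4.2 | below $P(P-3)/2$ | $2\log_3N-O(1)$ | $(L+1)\log_3(N/L)-O(L)$ |
| Construction, Theorem 5.1 | $O(P^2)$ | $2\lfloor\log_63N\rfloor+4$ | $(L+1)(\lfloor\log_63N\rfloor+2)$ |
| Construction, Theorem 5.2 | $O(P^3)$ | at most $D_0+1$ | |
| Degree lower bound | any | $D_0$ | $\log_6(2N(4N-1)^L)$ |

**Table 1: Depth of exact execution.**

At $P=512$, for example, the earlier block has 26 layers. We obtain 17 layers within the same width and head count, and we show that the minimum over all widths is exactly 9.

The equivariant lower bound is the hardest step. An update evaluates the acyclicity constraint twice, and a network might try to overlap the two evaluations. We build graphs on which each evaluation reveals information that the next one needs before it can make progress.

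Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats narrow networks, Section 5 treats wide ones, and Section 6 states what remains open. The appendices contain the proofs.

## 2 Related Work

**Depth of constructed transformers.** Explicit weights are known for gradient descent (von Oswald et al., 2023) and for general programs (Giannou et al., 2023). Our problem, architecture, prompt and degree argument come from Roy and Karmakar (2026). Their bounds are the best we know of for this solver, which follows NOTEARS (Zheng et al., 2018) with the polynomial constraint of Yu et al. (2019).

The use of attention to triple a matrix power is known. Ye et al. (2025) show that $D$ layers of an attention-only model decide connectivity up to diameter $3^D$. They prove a matching limit for nonnegative weights and also study layerwise equivariance. Gai et al. (2026) attain the base-3 degree bound for Gram-polynomial maps with wide, attention-only networks. Neither result covers feedforward sublayers or a thresholded update. Our base-3 lower bound allows signed weights and arbitrary feedforward maps, and it adds up over successive matrix powers.

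**Weisfeiler–Leman lower bounds.** Equivariant networks that multiply matrices are limited by walk refinement (Geerts, 2020). Lichter et al. (2019) introduced this refinement and observed that one step of it can require logarithmically many Weisfeiler–Leman rounds. Encoding parity equations as graphs goes back to Cai et al. (1992). Reusing variables to keep such graphs small is an idea of Berkholz and Nordström (2016), developed further by Grohe et al. (2023). We use both ideas to build a staged system that costs $\log_3$ of its length per stage and that Poly-prox resolves at one stage per update.

## 3 The Solver and the Transformer Model

Fix $P\ge2$ and $N=2^{\lceil\log_2P\rceil}$. An input of size $p\le P$ consists of a symmetric matrix $\Sigma$, a binary zero-diagonal mask $M$, edge weights $W_0=M\odot W_0$, a multiplier $\alpha_0\in\mathbb R$ and $\lambda\ge0$. Put

$$Y=I+\frac{W\odot W}{N},\qquad h(W)=\operatorname{tr}Y^N-p,\qquad H(W)=\nabla h(W)=2W\odot(Y^{N-1})^\top .$$

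Given controls $\rho_\ell\ge0$, $\gamma_\ell>0$ and $b_\ell\in\{0,1\}$, Poly-prox computes

$$
\begin{aligned}
V_\ell&=W_\ell-\gamma_\ell\,M\odot[\Sigma(W_\ell-I)]-\gamma_\ell\big(\alpha_\ell+\rho_\ell h(W_\ell)\big)H(W_\ell),\\
W_{\ell+1}&=\operatorname{soft}_{\gamma_\ell\lambda}(V_\ell),\qquad
\alpha_{\ell+1}=\alpha_\ell+b_\ell\rho_\ell\,h(W_{\ell+1}),
\end{aligned}\tag{1}
$$

where $\operatorname{soft}_\tau(x)=\operatorname{ReLU}(x-\tau)-\operatorname{ReLU}(-x-\tau)$. Since $V_\ell$ is supported on $M$, no further masking is needed.

The residual stream $Z$ has one row of width $d$ per token. A *layer* applies the two sublayers

$$Z\mapsto Z+\sum_{\text{heads}}(Z\Theta_Q)(Z\Theta_K)^\top Z\Theta_V,\qquad
Z\mapsto Z+\operatorname{ReLU}(ZU_1)U_2+[(ZG_1)\odot(ZG_2)]G_3$$

in this order. Because $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, the feedforward (FF) sublayer can also move, overwrite and clear coordinates.

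An *$L$-step executor* has an affine encoding, an affine readout and one set of weights for all $p\le P$. It returns $(W_L,\alpha_L)$ in exact real arithmetic. The first controls are encoded with the input. Later controls are written into a control token between prescribed layers, as in Roy and Karmakar (2026, Corollary 4.2).

Their *row prompt* has $p+1$ tokens. Token $i\ge1$ holds a flag $\iota_{\rm var}=1$ and row $i$ of $I,\Sigma,M,W$, each padded to length $P$. We call the first of these four registers $\mathsf{id}$. The control token $0$ holds a flag $\iota_{\rm ctl}=1$ and the scalars. All other coordinates are zero.

A permutation $\pi\in S_p$ acts on an input by relabeling its variables. Given a real representation $R$ of $S_p$ on $\mathbb R^d$, it acts on a stream with tokens $0,\dots,p$ by $(\pi Z)_{\pi(u)}=R(\pi)Z_u$, where $\pi(0)=0$. A network is *equivariant* if, for some $R$, its encoding, sublayers and control writes commute with this action and its multiplier readout is invariant. The block of Roy and Karmakar is equivariant, with $R$ permuting the coordinates inside each matrix register.

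## 4 How Shallow Can a Narrow Transformer Be?

Our first construction fits in the original prompt and is shallower for every $P$.

> **Theorem 4.1 (Exact execution at linear width).** For every $L\ge1$ there is an equivariant $L$-step executor on the row prompt with depth
> $$(L+1)\big(\lceil\log_3N\rceil+3\big)-1 .$$
> It has width $13P+13$, at most four heads per layer and $O(P)$ units per feedforward sublayer. It consists of $L$ copies of one block followed by a closing block.

Appendix A.1 gives the layers. The saving has two sources.

**How the exponent is tripled.** We carry the pair $(Y^m,Y^{m+1})$, as in the ladder of Montgomery (1987). For $\delta\in\{0,1,2\}$, both $Y^{3m+\delta}$ and $Y^{3m+\delta+1}$ are products of three members of the pair. Following the ternary digits of $N-1$ therefore leads from $(I,Y)$ to $(Y^{N-1},Y^N)$ in $\lceil\log_3N\rceil$ steps.

**How one constraint evaluation serves two updates.** We store the multiplier as a pair $(\hat\alpha,\kappa)$ with $\alpha=\hat\alpha+\kappa h(W)$, starting from $\kappa=0$. The coefficient of $H$ in (1) and the next pair are then

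$$u=\gamma\hat\alpha+\gamma(\kappa+\rho)h(W),\qquad \hat\alpha^+=\hat\alpha+\kappa h(W),\qquad\kappa^+=b\rho. \tag{2}$$

Indeed, $\hat\alpha^++\kappa^+h(W^+)=\alpha+b\rho h(W^+)$. Each block thus evaluates only $h(W)$, and one last evaluation recovers $\alpha_L$.

**Why neither saving can be pushed further.** An equivariant network of width below $p(p-3)/2$ must pay for all $L+1$ evaluations, each at base three.

> **Theorem 4.2 (Minimum depth below quadratic width).** Let $L\ge1$, $960L\le p\le P$ and $t=\lfloor\log_3(p/(320L))\rfloor$. There are two inputs of size $p$ with different multipliers $\alpha_L$ on which every equivariant network with
> $$d<p(p-3)/2\qquad\text{and}\qquad\text{depth}\le(L+1)\,t$$
> returns the same multiplier. Both inputs have a $0/1$ matrix $W_0$, $\Sigma=I$, the full off-diagonal mask and $\lambda=0$, with $\alpha_0$ and all controls equal to $1$.

The theorem places no bound on the number of heads, the number of hidden units or the size of the weights. The proof in Appendix B also allows arbitrary equivariant tokenwise maps as FF sublayers, and softmax heads that each have an invariant score and an equivariant linear value map. The degree argument covers neither of these extensions, and it says nothing about exactness on a finite set of inputs.

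## 5 When Width Reduces the Depth

Once a token can hold an entire matrix, the FF sublayer can multiply matrices too. The constructions in this section use polynomially many heads and hidden units.

> **Theorem 5.1 (Exact execution at quadratic width).** For every $L\ge1$ there is an equivariant $L$-step executor on the row prompt with width $O(P^2)$ and depth $(L+1)(\lfloor\log_63N\rfloor+2)$. Every $L$-step executor has depth at least $\log_6\big(2N(4N-1)^L\big)$.

The lower bound iterates the argument of Roy and Karmakar. For one update, we can almost remove the additive loss as well.

> **Theorem 5.2 (Minimum depth to within one layer).** For every $P\ge2$, the least depth of a one-step executor is $D_0$ or $D_0+1$. Depth at most $D_0+1$ is achieved with one token of width $O(P^3)$. Depth $D_0$ is achieved in the same way for a set of exponents $\log_2N$ of positive lower density.

Theorems 4.1, 4.2 and 5.1 locate, up to a constant factor, the width at which the optimal depth changes.

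**Corollary 5.3 (A threshold at quadratic width).** *There is an absolute constant $C$ such that, for fixed $L$ and $P\to\infty$, the least depth of an equivariant $L$-step executor of width at most $d$ is*

$$
\begin{cases}
(L+1)\log_3P+O(1),&13P+13\le d<P(P-3)/2,\\
(L+1)\log_6P+O(1),&d\ge CP^2 .
\end{cases}
$$

**Why the symmetry assumption is needed.** Giving different tasks to different tokens beats base three at subquadratic width. Theorem 4.2 is therefore false without equivariance.

**Proposition 5.4 (Breaking the symmetry).** *If $P$ is a fourth power, a network of width $O(P^{7/4})$ and depth $(L+1)(\lceil\log_4N\rceil+4)-1$ executes $L$ updates on all row prompts of size $p=P$.*

Appendices A.2–A.4 prove Theorems 5.1 and 5.2 and Proposition 5.4.

## 6 Discussion and Conclusion

The degree bound gives the depth of one Poly-prox update to within a layer. For equivariant networks, approaching it requires quadratic width, and below that width Theorem 4.1 has the optimal leading constant.

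Two depth questions remain open. We do not decide between $D_0$ and $D_0+1$ for every $N$. We also do not know the optimal leading constant at linear width without equivariance. All our statements concern exact real arithmetic, and we make no claim about rounding errors or about what training finds.

---

# Supplementary Materials

## A Constructions

### A.1 Proof of Theorem 4.1

Put $r=\lceil\log_3N\rceil$. We use thirteen registers of length $P$:

$$\mathsf{id},\ \Sigma,\ M,\ W,\ X,\ A_0,\ A_1,\ A_0',\ A_1',\ T_1,\dots,T_4 .$$

The thirteen scalar coordinates are the two flags, the values $\lambda,\hat\alpha,\kappa,\rho,\gamma,b$ on the control token, and scratch values $\bar\gamma,\tau,u,v,\zeta$ on the variable tokens. A head whose query, key and value read matrices $A,B,C$ writes $AB^\top C$. The block is as follows.

1. **Layer 1.** One head writes $\mathsf{id}\,W^\top\mathsf{id}=W^\top$ to $T_1$. A second writes $\Sigma\,\mathsf{id}^\top(W-\mathsf{id})$ to $X$. A third, with query $\iota_{\rm var}$ and key $\iota_{\rm ctl}$, copies $(\gamma,\lambda,\hat\alpha,\kappa+\rho)$ to $(\bar\gamma,\tau,u,v)$. The FF sublayer multiplies $\tau,u,v$ by $\bar\gamma$, replaces $X$ by $M\odot X$, and sets
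$$A_0=A_0'=\mathsf{id},\qquad A_1=\mathsf{id}+\frac{W\odot W}{N},\qquad A_1'=\mathsf{id}+\frac{T_1\odot T_1}{N}.$$
It also clears $T_1$.

2. **Layers $2,\dots,r+1$.** On entry $(A_0,A_1)=(Y^m,Y^{m+1})$, and $A_0',A_1'$ hold the transposes. Let $\delta$ be the next of the $r$ ternary digits of $N-1$, most significant first. Four heads write $Y^{3m+\delta}$, $Y^{3m+\delta+1}$ and their transposes to $T_1,\dots,T_4$. Each key reads the transpose of the required middle factor. The FF sublayer moves the results to the $A$ registers and clears the $T$ registers. In layer $r+1$ it instead sets $A_0=2W\odot(Y^{N-1})^\top=H$ and $\zeta_i=\langle\mathsf{id}_{i,:},(Y^N)_{i,:}\rangle-\iota_{\rm var}$, so that $\sum_i\zeta_i=h(W)$.

3. **Layer $r+2$.** Two heads have key $\zeta$ and value $\iota_{\rm var}$. The one with query $v$ adds $vh$ to $u$. The one with query $\kappa$ adds $\kappa h$ to $\hat\alpha$. Both results agree with (2). The FF sublayer adds $-\bar\gamma X-uA_0$ to $W$, which then holds $V$.

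4. **Layer $r+3$.** The FF sublayer replaces $V$ by $\operatorname{soft}_\tau(V)$, sets $\kappa=b\rho$ and clears the scratch coordinates.

Padded columns, and the matrix registers of the control token, stay zero throughout. The same weights therefore work for every $p\le P$. By (2), the block advances the represented state by one update.

The closing block consists of layers $1,\dots,r+2$, with the last FF sublayer replaced by one that clears $\kappa$ and the scratch coordinates. It leaves $W_L$ unchanged and produces $\hat\alpha=\alpha_L$. The total depth is $L(r+3)+r+2$. Each operation treats the coordinates of a register alike, so the network is equivariant. ∎

### A.2 Proof of Theorem 5.1

**Working inside one token.** Store $\Sigma,M,W$ as zero-padded $P\times P$ matrices in the control token, whose flag supplies the constant $1$. With $I=I_P$ we have $h=\operatorname{tr}Y^N-P$ for every $p\le P$. The coordinates used here vanish on all other tokens. A head with scalar query, key and value can then add any monomial of degree at most three to any coordinate. Hence attention can apply any polynomial map of degree at most three. The FF sublayer can apply any map of degree at most two, plus linear combinations of ReLUs of affine forms.

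For a scalar $\omega$, let $\mathcal S_m=(Y^m,Y^{m+1},\omega Y^m)$.

**Lemma A.1 (Powering at base six).** *Suppose any prescribed $\mathcal S_m$ with $m<q$ can be formed by the end of some layer. Then any prescribed $\mathcal S_m$ with $m<q6^k$ can be formed $k$ layers later, using $O(P^2)$ further coordinates.*

*Proof.* For $g\in\{2,3\}$ and $0\le\delta<g$, each member of $\mathcal S_{gm+\delta}$ is a product of $g$ members of $\mathcal S_m$. Use $g=3$ in attention and $g=2$ in the FF sublayer. One layer then passes from $m$ to any prescribed element of $\{6m,\dots,6m+5\}$. ∎

**The first layer.** We need the scalars $\omega=\kappa$ and $\omega=\gamma(\kappa+\rho)$. Each is a product $\omega_1\omega_2$ of two affine forms. Attention forms $Y$, $\omega_1Y$ and $\omega_2Y$. The FF sublayer can then form $Y^2$, $\omega I$, $\omega Y$ and $\omega Y^2$. So $q=2$ is available after one layer at width $O(P^2)$.

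At width $O(P^3)$ we can take $q=3$. The only missing matrix is $Y^3$, and with $B=W\odot W$,

$$(B^3)_{il}=\sum_{j,k}\big(W_{ij}^2W_{jk}\big)\big(W_{jk}W_{kl}^2\big)$$

is quadratic in $2P^3$ cubic monomials, which attention can store. The first layer also forms $X=M\odot[\Sigma(W-I)]$ and $\tau=\gamma\lambda$.

**The block.** Let $j\ge1$ satisfy $q6^{j-1}>N$. Run three copies of Lemma A.1 in parallel. The FF sublayer of layer $j$ then produces $Y^{N-1}$, $\kappa Y^N$ and $\gamma(\kappa+\rho)Y^N$. Traces are linear, so the same sublayer can write $u$ and $\hat\alpha^+$ from (2). In layer $j+1$, attention forms the cubic expression

$$V=W-\gamma X-2u\,W\odot(Y^{N-1})^\top .$$

The FF sublayer thresholds it, sets $\kappa=b\rho$ and clears scratch. The closing block needs only the first $j$ layers, with $\kappa$ and scratch cleared at the end. The depth is therefore

$$L(j+1)+j. \tag{3}$$

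**Using the row prompt.** Add one initial layer. For each $i$, a head with query $\iota_{\rm ctl}$ and key the $i$th coordinate of $\mathsf{id}$ copies row $i$ of $\Sigma,M,W$ into the control token. The FF sublayer erases the row copy of $W$. In the final layer, heads with query and key exchanged write $W_L$ back to the rows. Taking $q=2$ and $j=\lfloor\log_63N\rfloor+1$ gives the stated depth. The same formulas are used for all index tuples, so the network is equivariant when $S_p$ acts on the stored matrices by conjugation.

**The lower bound.** Restrict the input to an affine line and fix the controls. Each coordinate of a depth-$D$ network is then piecewise polynomial, with finitely many pieces of degree at most $6^D$. This holds because attention at most triples the degree, and the FF sublayer at most doubles it and adds finitely many breakpoints.

Take $p=2$, $M=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $W_0=w_0M$, $\Sigma=I$, $\lambda=\alpha_0=0$ and all controls equal to $1$. Then $W_\ell=w_\ell M$. With $\psi(w)=(1+w^2/N)^N+(1-w^2/N)^N-2$,

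$$w_{\ell+1}=-\tfrac12\big(\alpha_\ell+\psi(w_\ell)\big)\psi'(w_\ell),\qquad\alpha_\ell=\sum_{i=1}^\ell\psi(w_i).$$

The polynomial $\psi$ has even degree $2N$ and positive leading coefficient, so leading terms do not cancel. As polynomials in $w_0$, we get $\deg w_\ell=(4N-1)^\ell$ and $\deg\alpha_L=2N(4N-1)^L$. Exactness forces $6^D\ge\deg\alpha_L$. ∎

### A.3 Proof of Theorem 5.2

The lower bound $D_0$ is the case $L=1$ above, due to Roy and Karmakar. For the upper bound, encode the input directly in one token. Choose $j$ with $6^{j-1}<2N<6^j$, which is possible because $2N$ is not a power of six. Likewise $N\ne6^{j-1}$.

**Case $N>6^{j-1}$.** Formula (3) with $q=3$ gives depth $2j+1$. Also $2N(4N-1)>6N^2>6^{2j-1}$, so $D_0\ge2j$.

**Case $N<6^{j-1}$.** Here $2N(4N-1)>(2N)^2>6^{2j-2}$, so $D_0\ge2j-1$. Put $k=j-1\ge1$. It suffices to construct an executor of depth $2k+2=2j$.

We threshold and square in the same layer by using

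$$\operatorname{ReLU}(x)^2=\operatorname{ReLU}(x^3+x^2+x)-\operatorname{ReLU}(x^3+x). \tag{4}$$

This holds because both cubics have the sign of $x$. Identities of this kind go back to Henriksen and Isbell (1962).

1. **Layers $1,\dots,k$.** Form $X$, $\tau$, $\gamma\rho$ and $\omega=b\rho$. Since $N/2<3\cdot6^{k-1}$, Lemma A.1 with $q=3$ also gives $C=Y^{N/2-1}$ and $C'=Y^{N/2}$.

2. **Layer $k+1$.** Attention forms $H=2W\odot(CC')^\top$ and $u=\gamma\alpha+(\gamma\rho)(\operatorname{tr}C'C'-P)$. Both have degree at most three in the stored values. The FF sublayer forms $V=W-\gamma X-uH$.

3. **Layer $k+2$.** Attention forms the cubics in (4) for every $x=\pm V_{il}-\tau$. We have
$$\operatorname{soft}_\tau(V_{il})^2=\operatorname{ReLU}(V_{il}-\tau)^2+\operatorname{ReLU}(-V_{il}-\tau)^2 .$$
The FF sublayer can therefore write $W^+$, $Y^+=I+(W^+\odot W^+)/N$ and $\omega I$.

4. **The last $k$ layers.** Since $N<6^k$, Lemma A.1 with $q=1$ gives $\omega(Y^+)^N$. The last FF sublayer adds its trace minus $\omega P$ to $\alpha$.

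**When the bounds coincide.** Suppose $N\ge4$ and $2N\ge\frac34 6^j$. Then

$$2N(4N-1)\ge\tfrac{15}{8}(2N)^2\ge\tfrac{135}{128}\,6^{2j}>6^{2j},$$

so $D_0\ge2j+1$ and the first construction is optimal. The condition says that the fractional part of $(\log_2N+1)\log_62$ is at least $1-\log_6(4/3)$. As $\log_62$ is irrational, equidistribution shows that it holds for a set of exponents of density $\log_6(4/3)$. ∎

### A.4 Proof of Proposition 5.4

We replace layers $2,\dots,r+1$ of Appendix A.1, using the three-dimensional block decomposition familiar from distributed matrix multiplication (Censor-Hillel et al., 2015).

Call a matrix *available* if its entries are fixed linear functions of $Z^\top Z$. Matrices stored by rows are available through $\mathsf{id}$. Using scalar heads whose queries are coordinates of $\mathsf{id}$, one attention sublayer can give each token its own selection of entries of available matrices.

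Let $p=q^4$. Split $[p]$ into $q$ equal blocks, denoted by $I$ or $J$, and also into $q^2$ equal blocks, denoted by $K$. Label the variable tokens by the triples $(I,K,J)$. Suppose $X_1,\dots,X_4$ are available.

Attention gives token $(I,K,J)$ the submatrix $X_1[I,:]$. It also fills $q$ slots of size $p\times p/q^2$, putting $X_2[:,K]$ in slot $I$ and zero in the others. The FF sublayer multiplies the submatrix by every slot and stacks the results. This gives a matrix $C$ that equals $(X_1X_2)[:,K]$ on the rows in $I$ and is zero elsewhere. In the same way, the token obtains $C'$, equal to $(X_3X_4)[K,:]$ on the columns in $J$ and zero elsewhere. The same sublayer clears its inputs and overwrites the previous $C,C'$.

Now $\sum_{\rm tokens}CC'=X_1X_2X_3X_4$, so this product is available. The layer uses $O(p^2/q)=O(p^{7/4})$ coordinates. Following the base-four digits of $N-1$ makes $Y^{N-1}$ and $Y^N$ available after $\lceil\log_4N\rceil$ layers. One more layer writes $(Y^{N-1})^\top$ and $Y^N$ to the rows and forms $H$ and $\zeta$. Thus $r$ becomes $\lceil\log_4N\rceil+1$. ∎

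## B Why Narrow Equivariant Networks Need Base Three

This appendix proves Theorem 4.2 for the larger class of networks described after its statement.

### B.1 The Hard Inputs

Put $n=10\cdot3^t-1$. Since $t\ge1$, we have $n\equiv2\pmod3$. We use parity variables with values $\pm1$. An *equation* is a set $e$ of variables together with the constraint $\prod_{x\in e}x=\beta_e$.

There are stages $0,\dots,L$. Each stage $k<L$ has three *tracks*, indexed by $c\in\mathbb Z_3$. Stage $L$ has only the track $c=0$. Track $(k,c)$ consists of the equations

$$e_i=\{y_{i-1},\ y_i,\ x^{k-1}_{c+i}\},\qquad1\le i\le n,\qquad y_0=x^{k-1}_c ,$$

with subscripts of $x$ read modulo 3. The variables $y_1,\dots,y_n$ are new and are called the *links* of the track. The last link is its *output*, $x^k_c=y_n$. There are two exceptions. In stage $0$ the variables $x^{-1}_c$ are omitted. In stage $L$ the variable $y_n$ is not new and equals $x_0^{L-1}$. The *keys* of a stage-$k$ equation are its variables of the form $x^{k-1}_c$.

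We need two properties.

**(P1)** Every equation outside stage $0$ has three variables, at most two of which are keys.

**(P2)** Distinct equations share at most one variable.

The first is immediate. For the second, equations in different stages can share only outputs of the lower stage, and the lower equation contains at most one of these. Within a stage, a link is shared only by consecutive equations of a track, and those have disjoint keys. Finally, the equations with two keys have different pairs of keys. The pairs are $\{c,c+1\}$ for the first equation of track $c$, and $\{2,0\}$ for the last equation of stage $L$.

For each equation $e$, create a *cell* of vertices $(e,\sigma)$ with $\sigma\in\{\pm1\}^e$. This uses at most $8(3L+1)n\le p-32$ vertices. The remaining vertices are isolated *padding*. Write $\chi_e(\sigma)=\prod_{x\in e}\sigma(x)$. For $e\ne f$, set

$$W(\beta)_{(e,\sigma),(f,\sigma')}=\frac{1+\beta_e\chi_e(\sigma)}2\cdot\frac{1+\beta_f\chi_f(\sigma')}2\prod_{x\in e\cap f}\frac{1+\sigma(x)\sigma'(x)}2, \tag{5}$$

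and let all other entries be zero. Thus two vertices are joined when they are consistent satisfying assignments of different equations.

Let $e^*$ be equation number $5\cdot3^t$ of stage $L$. Our two inputs have $W_0=W(\beta)$, with $\beta_{e^*}=\theta\in\{\pm1\}$ and all other signs equal to $1$. In analyzing the network we let $\beta$ range over all sign vectors.

### B.2 What the Residual Stream Can Hold

We use the following result of Rasala (1977). For $p\ge9$, the only irreducible representations of $S_p$ of dimension less than $p(p-3)/2$ are the trivial representation, the standard representation, and their tensor products with the sign representation.

**Lemma B.1 (Reduction to matrix registers).** *On the inputs $W(\beta)$, an equivariant network of width less than $p(p-3)/2$ has the same multiplier output as an equivariant network of the same depth with token space $(\mathbb R^p)^\nu$, for some $\nu$, where $S_p$ permutes coordinates.*

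*Proof.* All irreducible representations of $S_p$ are defined over $\mathbb R$. By Rasala's theorem, $\mathbb R^d=U\oplus U'$, where $U$ embeds in some $(\mathbb R^p)^\nu$ and $U'$ embeds in a sum of copies of $\mathrm{sgn}\otimes\mathbb R^p$.

Fix a token $u$ and three padding vertices other than $u$. Their permutations fix both the input and $u$, so they fix $Z_u$ after every sublayer. They fix no nonzero vector of $\mathrm{sgn}\otimes\mathbb R^p$. Indeed, each index is fixed by one of the three transpositions, which then negates that coordinate. Hence $Z_u\in U$ throughout.

Choose equivariant linear maps from $\mathbb R^d$ to $(\mathbb R^p)^\nu$ and back whose composition is the projection onto $U$. Transporting the encoding, sublayers and readout through these maps gives the required network. ∎

Let $\Omega=\{0,1,\dots,p\}$. The stream now consists of $\nu$ matrices indexed by $\Omega\times\Omega$, with column $0$ set to zero. We put $0$ and the padding vertices in one extra cell, which has no variables and no sign.

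For a variable $x$, let $\pi_x\in S_p$ negate $\sigma(x)$ in every vertex $(e,\sigma)$ with $x\in e$. Let $\beta^x$ be $\beta$ with the signs of those equations negated. An *array* is a matrix-valued function $A(\beta)\in\mathbb R^{\Omega\times\Omega}$ such that

$$A(\beta^x)_{\pi_xu,\pi_xv}=A(\beta)_{uv}\qquad\text{for all }x,u,v. \tag{6}$$

The matrix (5) is an array, and by equivariance so are the matrices of the stream. Transposes, products and entrywise functions of arrays are arrays. An entrywise function may also depend on whether $u=0$, $v=0$ or $u=v$.

### B.3 How Fast Dependence Spreads

Fix a stage $k$. On one of its tracks, equation $e_i$ has *position* $i$. If $k<L$, every equation of stage $k+1$ that contains the track's output has position $n+1$ on that track.

Suppose cells $e,f$ have positions differing by at most $m$ on a common stage-$k$ track. Then $I_m(e,f)$ denotes the set of equations strictly between them. Otherwise $I_m(e,f)=\varnothing$. In either case $|I_m(e,f)|\le m-1$.

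Let $F_a$ consist of all equations in stages below $k$ and the first $a$ equations of each stage-$k$ track. If $k=L$, include the last $a$ equations of the track as well.

An array has *type* $(k,a,m)$ if, for $u$ in cell $e$ and $v$ in cell $f$, its $(u,v)$ entry depends only on the signs of the equations in

$$F_a\cup\{e,f\}\cup I_m(e,f).$$

Transposition and entrywise functions preserve a common type. An array of type $(k,a,m)$ also has every type with larger $a$ or $m$. If $k<L$, it has type $(k+1,0,1)$ too.

**Lemma B.2 (Products).** *Let $a<n$. If $A$ and $A'$ have types $(k,a,m)$ and $(k,a,m')$, then $AA'$ has type $(k,\,a+m+m'-1,\,m+m')$.*

*Proof.* Fix $u,v$ in cells $e,f$, and fix a cell $g$. It suffices to treat

$$\phi(\beta)=\sum_{w\text{ in cell }g}A_{uw}A'_{wv}.$$

Let $E$ be the set of equations whose sign affects $\phi$. If $x\notin e\cup f$, then $\pi_x$ fixes $u,v$ and permutes the cell $g$, so (6) gives $\phi(\beta^x)=\phi(\beta)$. If $x$ lay in exactly one equation of $E$, that equation's sign would not affect $\phi$. Therefore:

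$(\ast)$ No variable outside $e\cup f$ lies in exactly one equation of $E$.

Put $E'=E\setminus(F_a\cup\{e,f\})$. The types of $A$ and $A'$ give

$$E'\subseteq I_m(e,g)\cup\{g\}\cup I_{m'}(g,f),\qquad|E'|\le m+m'-1 .$$

*Step 1: $E'$ lies in stage $k$.* Otherwise $g\in E'$ and $g$ belongs to a later stage. In particular $g\ne e,f$. Since $a<n$, no equation of $F_a$ contains a variable of $g$.

The equations in $\{e\}\cup I_m(e,g)$ together contain at most one variable of $g$. If the interval is empty, this is (P2). If not, they all lie on one stage-$k$ track, which shares only its output with later stages. The same holds for $\{f\}\cup I_{m'}(g,f)$. By (P1), some variable of $g$ lies outside $e\cup f$ and in no other equation of $E$. This contradicts $(\ast)$.

*Step 2: each part of $E'$ is permitted by the claimed type.* Let $e_i,\dots,e_j$ be a maximal run of consecutive equations of $E'$ on a track. If $i=a+1$, or if $k=L$ and $j=n-a$, the run lies in $F_{a+m+m'-1}$.

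Suppose neither holds. Then $y_{i-1}$ is a link, it occurs only in $e_{i-1}$ and $e_i$, and $e_{i-1}\notin F_a\cup E'$. By $(\ast)$, $e_{i-1}$ is one of $e,f$. Likewise, the link $y_j$ occurs only in $e_j$ and in equations at position $j+1$. None of the latter is in $F_a\cup E'$, by maximality and Step 1. By $(\ast)$, one of $e,f$ has position $j+1$.

So $e$ and $f$ occupy positions $i-1$ and $j+1$, which differ by at most $m+m'$. The run is then $I_{m+m'}(e,f)$. ∎

From now on we omit $k$ when it is fixed. The lemma has two consequences for arrays of type $(a,m)$ with $a<n$.

**Row sums have type $(a+m,1)$.** Multiply by the all-ones matrix $J$, which has every type. Then use $(AJ)_{uv}=(AJ)_{uu}$ and the fact that the interval from a cell to itself is empty. Column sums are symmetric.

**Equivariant tokenwise maps give type $(a+m,m)$.** Let $\mathbf A_{uv}$ be the tuple of $(u,v)$ entries of the arrays. By equivariance, the output at $(u,v)$ is determined by $\mathbf A_{uv}$ and the multiset of the $\mathbf A_{uw}$ with $w\in[p]$. Only finitely many tuples $\xi$ occur as $\beta$ varies. The multiset is therefore determined by the row sums of the arrays $\mathbf 1[\mathbf A_{uw}=\xi,\ w\ne0]$. The map may be different on token $0$, so a control write can be merged with the preceding FF sublayer.

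**Lemma B.3 (One layer).** *If the stream has type $(a,m)$ and $a+8m<n$, then after one layer it has type $(a+8m,3m)$.*

*Proof.* Together, the linear heads add $\sum_w\mathcal T(Z_u,Z_w,Z_w)$ to token $u$, for a trilinear map $\mathcal T$. Their sum is equivariant, so averaging $\mathcal T$ over $S_p$ does not change it. An invariant tensor with four indices in $[p]$ is a linear combination of equality patterns (Maron et al., 2019). Hence each increment at $(u,v)$ is a linear combination of terms

$$\sum_{i,j,j'\in[p]}\Delta(i,j,j',v)\,A_{ui}\,G_{jj'},\qquad G=B^\top C .$$

Here $A,B,C$ are stream arrays, and $\Delta$ is the indicator that indices agree within each block of a partition of $\{i,j,j',v\}$. By Lemma B.2, $G$ has type $(a+2m,2m)$.

The partitions $\{i,j\},\{j',v\}$ and $\{i,j'\},\{j,v\}$ give $AG$ and $AG^\top$. These have type $(a+5m,3m)$.

In every other partition, $j$ and $j'$ share a block or one of them is a singleton. Then $G$ enters only through a vector $z$, which is its diagonal, its row sums or its column sums. The array $(u,v)\mapsto z_v$ has type $(a+4m,1)$. The term is an equivariant function of $z$ and row $u$ of $A$, so it has type $(a+5m,m)$.

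For a softmax head, the invariant score of tokens $u,w$ is determined by the counts $\sum_{i\in[p]}\mathbf 1[\mathbf A_{ui}=\xi]\,\mathbf 1[\mathbf A_{wi}=\xi']$. The exponentiated scores thus have type $(a+2m,2m)$. The values have type $(a+m,m)$. So the numerator has type $(a+5m,3m)$ and the denominator has type $(a+4m,1)$.

After attention, the stream therefore has type $(a+5m,3m)$. The tokenwise map raises this to $(a+8m,3m)$. ∎

### B.4 Why the Solver Separates the Two Inputs

**Lemma B.4 (One stage per update).** *The multiplier $\alpha_L$ is larger for $\theta=1$ than for $\theta=-1$.*

*Proof.* With $\Sigma=I$, $\lambda=0$ and unit controls, (1) reads $W_{\ell+1}=-c_\ell H(W_\ell)$, where $c_\ell=\alpha_\ell+h(W_\ell)$. Put $B_\ell=W_\ell\odot W_\ell$ and $Q_\ell=(I+B_\ell/N)^{N-1}$. Then $B_0=W_0$, and

$$B_{\ell+1}=4c_\ell^2\,B_\ell\odot Q_\ell^\top\odot Q_\ell^\top,\qquad
h(W_\ell)=\sum_{j=1}^N\binom NjN^{-j}\operatorname{tr}B_\ell^j,\qquad
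\alpha_\ell=1+\sum_{i=1}^\ell h(W_i). \tag{7}$$

Padding vertices remain isolated, and we discard them.

*Positivity.* We exclude cancellation as in the proof of Griffiths' inequalities (Ginibre, 1970). The block $C[e,f]$ of a matrix depending on $\theta$ is a unique multilinear polynomial in $\theta$, the row signs $\sigma(x)$ for $x\in e$, and the column signs $\sigma'(x)$ for $x\in f$. Call a matrix or scalar *positive* if all its coefficients are nonnegative. It *contains* a monomial if that coefficient is strictly positive.

The identity matrix and (5) are positive. Summing a monomial over a cell gives zero or a positive multiple of a monomial. So positivity is preserved by sums, transposes, entrywise products, matrix products and traces. Everything in (7) is therefore positive, and each $c_\ell$ contains $1$.

For positive $C,C'$ we also have a composition rule. If $C[e,g]$ contains $\mu(\sigma)\xi(\sigma')$ and $C'[g,f]$ contains $\xi(\sigma)\mu'(\sigma')$, then $(CC')[e,f]$ contains $\mu(\sigma)\mu'(\sigma')$. Any factors of $\theta$ multiply.

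Each block $B_0[e,f]$ with $e\ne f$ contains $1$. By induction using (7), every block of $Q_\ell$ contains $1$, and $B_\ell[e,f]$ contains every monomial of $B_0[e,f]$.

*Claim.* Let $e$ lie in stage $k$, let $f\ne e$, and let $K_e(\sigma)$ be the product of $\sigma(x)$ over the keys of $e$. If $B_0[e,f]$ contains $\mu$, then $B_k[e,f]$ contains $K_e\mu$.

For $k=0$ there are no keys. Assume the claim for some $k<L$. Let $f$ lie in stage $k+1$ and let $x$ be one of its keys. Then $x$ is the output of a stage-$k$ track $e_1,\dots,e_n$. Put $e_{n+1}=f$.

By (5), $B_0[e_i,e_{i+1}]$ contains $\chi_{e_i}(\sigma)\sigma(y_i)\sigma'(y_i)$. Multiplying by $K_{e_i}$ shows that

$$B_k[e_1,e_2]\text{ contains }\sigma'(y_1),\qquad B_k[e_i,e_{i+1}]\text{ contains }\sigma(y_{i-1})\sigma'(y_i)\quad(2\le i\le n). \tag{8}$$

By composition, $B_k^n[e_1,f]$ contains $\sigma'(x)$. For $g\ne e_1$, so does $B_k^{n+1}[g,f]$, because $B_k[g,e_1]$ contains $1$. Since $n+1\le N-1$, the block $Q_k^\top[f,g]$ contains $\sigma(x)$ for every $g$. It also contains $1$. As $f$ has at most two keys, the two factors $Q_k^\top$ in (7) supply $K_f$. This proves the claim for $k+1$.

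*The last stage.* Apply the claim to the track of stage $L$. It gives (8) for $i\le n-1$, with an extra factor $\theta$ when $e_i=e^*$. Moreover, $B_L[e_n,e_1]$ contains $K_{e_n}\chi_{e_n}=\sigma(y_{n-1})$. Composing around this closed walk shows that $\operatorname{tr}B_L^n$ contains $\theta$. By (7), the coefficient of $\theta$ in $\alpha_L$ is strictly positive. ∎

### B.5 Proof of Theorem 4.2

Apply Lemma B.1, and append identity layers until the depth is $(L+1)t$.

All input data other than $W_0$ are fixed and invariant, so the encoding is an equivariant affine function of $W_0$. Each $(u,v)$ entry is therefore an affine combination of $(W_0)_{uv}$, $(W_0)_{vu}$, the row and column sums at $u$ and $v$, and the total sum. The coefficients depend only on whether $u=0$, $v=0$ or $u=v$. Since $W_0$ has type $(0,0,1)$, the initial stream has type $(0,2,1)$.

By Lemma B.3, $t$ layers take type $(k,2,1)$ to type $(k,\,4\cdot3^t-2,\,3^t)$. The lemma applies at each layer because $4\cdot3^t-2<n$. For $k<L$, the resulting stream also has type $(k+1,2,1)$. The final stream thus has type $(L,\,4\cdot3^t-2,\,3^t)$.

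An invariant affine readout is an affine combination of total sums of these arrays, possibly restricted to the diagonal or to row $0$. A row sum followed by a column sum gives an array of type $(L,\,5\cdot3^t-1,\,1)$ whose entries all equal the total. Reading its $(0,0)$ entry shows that the output depends only on the signs in $F_{5\cdot3^t-1}$, taken at stage $L$.

This set omits $e^*$, which has $5\cdot3^t-1$ equations on each side of it on its track. So the network returns the same multiplier for $\theta=1$ and $\theta=-1$. By Lemma B.4, the true multipliers differ. ∎
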